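\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\Fin}{\mathcal{E}_{\mathrm{fin}}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\ca}{[\mathbf{C1}]}
\newcommand{\cb}{[\mathbf{C2}]}
\newcommand{\cc}{[\mathbf{C3}]}
\newcommand{\rec}{[\mathbf{R}]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{A characterisation of random walks on Markov kernels with Dirichlet process and gamma limits}
\author{Claude}
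\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X(1),X(2),\ldots$ be i.i.d.\ random Markov kernels on a standard Borel space, and $t$ a finite measure not concentrated at one point. We prove that $t$-almost all rows of $X(n)\cdots X(1)$ converge a.s.\ in total variation to a common Dirichlet process with parameter $t$ iff $X(1)$ preserves the law of the gamma random measure with shape $t$, is not a random map, and permutes no non-trivial finite partition. This extends a theorem of McKinlay (2014) on finite matrices and dispenses with its positivity condition. When $t$ is $\sigma$-finite and the mean kernel is recurrent, we also find the limit of $tX(n)\cdots X(1)$ for every kernel preserving that gamma law, and determine when the limit is itself gamma.
\end{abstract}

\section{Introduction}\label{S_Intro}

Let $X$ be a random Markov kernel on a space $E$, and let $X(1),X(2),\ldots$ be independent copies of it. We ask when the left products
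\begin{equation}\label{e_prod}
X(n,1):=X(n)X(n-1)\cdots X(1)
\end{equation}
have a Dirichlet limit. By analogy with matrices, the measures $X(n,1)(x,\cdot)$ will be called rows. Reversing the order of the factors does not change the law of \eqref{e_prod}, so the answer also describes the long-run distribution of the random exchange model $q(n)=q(n-1)X(n)$.

For finite $E$, the convergence of such products goes back to Rosenblatt \cite{Rosenblatt}. Van Assche \cite{VanAssche} found beta limits for certain $2\times2$ matrices, and Chamayou and Letac \cite{CL} found Dirichlet limits for matrices with independent Dirichlet rows whose parameters are balanced. McKinlay \cite{McKinlay} then settled the finite case. He showed that \eqref{e_prod} converges a.s.\ to a matrix with identical, Dirichlet distributed rows exactly when
\begin{itemize}
\item $X$ preserves the law of a vector of independent gamma variables with a common scale, and
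\item with positive probability, some product $X(n,1)$ has only positive entries.
\end{itemize}
For recent work on rates of convergence in finite exchange models, see \cite{CQS}.

For infinite $E$, the results on Dirichlet and gamma limits that we know of concern particular models. Dirichlet process limits occur for the chain of Feigin and Tweedie \cite{FT}, for the perpetuities of Hitczenko and Letac \cite{HL}, and for the sticky flows of Le Jan and Raimond \cite{LR}, which Le Jan and Lemaire \cite{LL} obtained from products of beta matrices. Muratov and Zuyev \cite{MZ} obtained gamma limits for exchange models on $\ints$ with independent Dirichlet rows. The general theory of Markov chains in random environments gives merging of the rows under an irreducibility assumption on long products \cite{vH}, and a.s.\ convergence of \eqref{e_prod} under Doeblin conditions, or drift and minorisation conditions \cite{Kifer,Truquet}.

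The first of McKinlay's conditions makes sense on any space, with the gamma vector replaced by a gamma random measure with shape measure $t$. The second is unsuitable for infinite spaces. A kernel that preserves a gamma law has almost all its rows purely atomic, so for diffuse $t$ they have no density with respect to $t$. Moreover, if the kernel has bounded range, then distant rows of any given product are mutually singular.

We show that no positivity assumption is needed. Our main result (Theorem~\ref{T_Dir}) characterises Dirichlet limits on an arbitrary standard Borel space, for any finite $t$ not concentrated at one point. Gamma invariance remains necessary, and when it holds there are only two ways to fail, both visible in a single factor: $X$ is a random map, or $X$ permutes the cells of a finite partition. In every other case $t$-almost all rows converge, a.s.\ and in total variation, to the same Dirichlet process.

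The characterisation comes from a description of the products under gamma invariance alone (Theorem~\ref{T_Str}). This allows $t$ to be infinite, provided the mean kernel $\ex X$ is recurrent. The space splits into a part on which $X$ is a measure preserving random map, blocks of finite mass which $X$ permutes, and a remainder. On these three parts the limit of $tX(n,1)$ is non-random, a multiple of a Dirichlet process on each block, and gamma, respectively. Theorem~\ref{T_Gam} is the resulting characterisation of gamma limits.

The proofs use the motion of two particles driven by the same kernels, a standard tool for linear systems and stochastic flows \cite{LS,LR}. The martingale $tX(n,1)$ appears in \cite{LR}, and limiting total variation distances between rows are used in \cite{Derriennic,vH}. What we add is an exact computation of the limit of the two-particle motion started on the diagonal (Proposition~\ref{P_Str}). It yields both the decomposition of the space and the convergence in total variation.

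We state the results in Section~\ref{S_Results} and prove them in Section~\ref{S_Proofs}. Section~\ref{S_App} applies them to infinite Dirichlet matrices, a local stick-breaking scheme, and exchange models on $\ints^d$.

\section{Notation and Main Results}\label{S_Results}

Throughout, $(E,\mathcal E)$ is a standard Borel space, $t$ is a non-zero $\sigma$-finite measure on it, and $\Fin:=\{A\in\mathcal E:t(A)<\infty\}$. All sets and functions are measurable. A random Markov kernel is a family of probability measures $X(\omega;x,\cdot)$ on $E$ that is jointly measurable in $(\omega,x)$. Kernels act on measures from the right and on functions from the left, and $\mu f:=\int f\,d\mu$. We put
\[
P(x,A):=\ex X(x,A),\qquad X(n,k):=X(n)\cdots X(k),\qquad M_n:=tX(n,1).
\]
Unless another measure is named, ``a.e.'' refers to $t$, or to $t\otimes\pr$ if the statement is random. The restriction of $\mu$ to $A$ is $\mu|_A$. The total variation of a signed measure $\mu$ on $A$ is $\norm{\mu}_A$, and $\norm{\mu}:=\norm{\mu}_E$. Since $\mathcal E$ is countably generated, $\norm{\mu}_A$ is a supremum over a fixed countable family of finite partitions of $A$, and so is measurable in $\mu$.

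Let $t_\Delta$ be the image of $t$ under $x\mapsto(x,x)$, and set
\[
m:=t\otimes t+t_\Delta .
\]
We write $V\sim G_t$ if $V$ is a \emph{gamma random measure} with shape $t$. That is, $V$ takes independent values on disjoint sets, and $V(A)$ is gamma with shape $t(A)$ and scale $1$ for $A\in\Fin$. Such a $V$ is a.s.\ purely atomic, and
\begin{equation}\label{e_gmom}
\ex V=t,\qquad \ex(V\otimes V)=m.
\end{equation}
If $\theta:=t(E)<\infty$, then $Y:=V/V(E)$ is independent of $V(E)$. It is the \emph{Dirichlet process} with parameter $t$, its law is denoted by $D_t$, and
\begin{equation}\label{e_dmom}
\ex Y=\frac t\theta,\qquad \ex(Y\otimes Y)=\frac{m}{\theta(\theta+1)}.
\end{equation}
See \cite{Ferguson,Kingman} for these facts. Gamma invariance is the following condition.

\medskip\noindent
$\ca$ If $V\sim G_t$ is independent of $X$, then $VX\ed V$.
\medskip

\noindent For finite $E$, the positivity condition of \cite{McKinlay} reads:

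\medskip\noindent
$\cb$ For some $n$, all entries of $X(n,1)$ are positive with positive probability.
\medskip

In this notation, the theorem to be extended is as follows.

\begin{theorem}\label{T_McK}
\emph{(\cite[Theorem 4]{McKinlay})} Let $E=\{1,\ldots,d\}$, and let $t$ charge every point. The rows of $X(n,1)$ converge a.s.\ to a common limit with law $D_t$ iff $\ca$ and $\cb$ hold. In that case $D_t$ is the only law of a random probability vector $Z$, independent of $X$, with $ZX\ed Z$.
\end{theorem}

For a Markov kernel $K$ and a $\sigma$-finite measure $\nu$, call $(K,\nu)$ \emph{recurrent} if, for every set $F$ and $\nu$-almost every $z\in F$, the $K$-chain started at $z$ a.s.\ visits $F$ infinitely often. No irreducibility is involved. We will use the condition

\medskip\noindent
$\rec$ The pair $(P,t)$ is recurrent.
\medskip

\noindent Condition $\ca$ implies $tP=t$. For finite $t$ it therefore implies $\rec$, by Poincar\'e's recurrence theorem. Our characterisations rest on the next result.

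\begin{theorem}\label{T_Str}
Assume $\ca$ and, if $t(E)=\infty$, also $\rec$. Then $E$ can be partitioned into two sets $E_0$, $E_\infty$ and a countable family $\Bl$ of sets with $0<t(B)<\infty$, called blocks, so that the following hold. (Any of $E_0$, $E_\infty$, $\Bl$ may be empty.)
\begin{itemize}
\item[\emph{(i)}] The measure $t$ has no atoms in $E_0$. For a.e.\ $x\in E_0$, the row $X(x,\cdot)$ is a point mass in $E_0$, and $t|_{E_0}X=t|_{E_0}$ a.s.
\item[\emph{(ii)}] There is a random permutation $\sigma$ of $\Bl$ such that, for each block $B$, one has $t(\sigma B)=t(B)$ and $X(x,\sigma B)=1$ for a.e.\ $x\in B$.
\item[\emph{(iii)}] $X(x,E_\infty)=1$ for a.e.\ $x\in E_\infty$. If $t$ is finite, then $t(E_\infty)=0$.
\item[\emph{(iv)}] There is a random measure $\widehat V$ with $\norm{M_n-\widehat V}_A\to0$ a.s.\ for every $A\in\Fin$, and
\begin{equation}\label{e_limit}
\widehat V\ed\Phi(V):=t|_{E_0}+\sum_{B\in\Bl}t(B)\frac{V|_B}{V(B)}+V|_{E_\infty},\qquad V\sim G_t.
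\end{equation}
\end{itemize}
\end{theorem}

To replace $\cb$, call a set $A$ \emph{rigid} if $X(n,1)(x,A)\in\{0,1\}$ a.e., for every $n\ge1$. For a non-random kernel, these sets form the deterministic $\sigma$-field of the ergodic theory of Markov operators (see \cite{Foguel}).

\medskip\noindent
$\cc$ No rigid set $A$ satisfies $0<t(A)<t(E)$.
\medskip

\noindent We say that $X$ is a \emph{random map} if $X(x,\cdot)$ is a point mass a.e. We say that $X$ \emph{permutes a finite partition} if $E$ has a non-random partition into sets $A_1,\ldots,A_r$ of positive measure, $r\ge2$, such that for some random permutation $\sigma$ one has $X(x,A_{\sigma(i)})=1$ for a.e.\ $x\in A_i$, $1\le i\le r$. The identity permutation is allowed.

\begin{theorem}\label{T_Dir}
Let $t$ be finite and not concentrated at one point, and let $Y\sim D_t$.
\begin{itemize}
\item[\emph{(i)}] The following are equivalent.
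\begin{itemize}
\item[\emph{(a)}] There is a random probability measure $W\ed Y$ such that, for a.e.\ $x$,
\[
\norm{X(n,1)(x,\cdot)-W}\to0\quad\text{a.s.}
\]
\item[\emph{(b)}] For each $x$ in some set of positive measure, $X(n,1)f(x)\to Yf$ in distribution for all bounded $f\ge0$.
\item[\emph{(c)}] Conditions $\ca$ and $\cc$ hold.
\item[\emph{(d)}] Condition $\ca$ holds, $X$ is not a random map, and $X$ does not permute a finite partition.
\end{itemize}
\item[\emph{(ii)}] Suppose these hold, and let $Z$ be a random probability measure, independent of the kernels, with $\ex Z\ll t$. Then $\norm{ZX(n,1)-W}\to0$ a.s., and $ZX\ed Z$ iff $Z\ed Y$.
\end{itemize}
\end{theorem}

\begin{remark}
Random maps have to be excluded separately in (d). An irrational rotation of the circle satisfies $\ca$ with $t$ the Lebesgue measure, and permutes no finite partition. The null sets in (a) and the assumption $\ex Z\ll t$ are also unavoidable, since a $t$-null point can be made absorbing without affecting (c).
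\end{remark}

\begin{remark}\label{R_PY}
The proof applies to any purely atomic random probability measure $Y$ satisfying \eqref{e_dmom}, provided $\ca$ is replaced by $YX\ed Y$ with $Y$ independent of $X$. This covers $Y=\sum_ip_i\delta_{\zeta_i}$, where the $\zeta_i$ are i.i.d.\ with law $t/\theta$, and the independent weight sequence satisfies $\sum p_i=1$ and $\ex\sum p_i^2=1/(\theta+1)$. In particular, Pitman--Yor limits are characterised in the same way.
\end{remark}

\begin{theorem}\label{T_Gam}
Let $t(E)=\infty$ and $tP=t$, and let $V\sim G_t$.
\begin{itemize}
\item[\emph{(i)}] The following are equivalent.
\begin{itemize}
\item[\emph{(a)}] There is a $\widehat V\sim G_t$ with $\norm{M_n-\widehat V}_A\to0$ a.s.\ for every $A\in\Fin$.
\item[\emph{(b)}] $M_nf\to Vf$ in distribution for every $t$-integrable $f\ge0$.
\item[\emph{(c)}] Condition $\ca$ holds, and $\ex\int X(n,1)(x,A)^2\,t(dx)\to0$ for every $A\in\Fin$.
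\end{itemize}
\item[\emph{(ii)}] Under $\rec$, these statements hold iff $\ca$ and $\cc$ do.
\item[\emph{(iii)}] Suppose \emph{(a)--(c)} hold. Let $Z$ be a random measure, independent of $X$, such that $\ex Z=t$ and $\Var(Zf)\le C\,t(f^2)$ for some constant $C$ and all integrable $f\ge0$. Then $ZX\ed Z$ iff $Z\sim G_t$.
\end{itemize}
\end{theorem}

Example~\ref{E_trans} below shows that (ii) is false without $\rec$.

Let us check that Theorem~\ref{T_Dir} contains Theorem~\ref{T_McK}. The case $d=1$ is trivial, so let $d\ge2$. If $X(n,1)$ is positive, then $0<X(n,1)(x,A)<1$ for every non-empty proper subset $A$. Hence $\cb$ implies $\cc$, and $\ca$ with $\cb$ gives (a). Conversely, (a) gives $\ca$, and it gives $\cb$ because the limit has positive entries. The uniqueness assertion is part (ii), as every measure on $E$ is now absolutely continuous with respect to $t$.

For finite $E$, the equivalence of (d) with $\ca$ and $\cb$ can also be deduced from the theorem of Protasov and Voynov \cite{PV}. That theorem says that an irreducible family of non-negative matrices without zero rows or columns has a positive product unless it permutes a partition. Thus (d) may be viewed as an infinite-dimensional form of their criterion for gamma preserving kernels. We do not use their theorem.

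\section{Proofs}\label{S_Proofs}

We will repeatedly use the following consequence of Fubini's theorem. If a jointly measurable random set is a.s.\ $t$-null, then it is a.s.\ null for any independent random measure $Z$ with $\ex Z\ll t$. When $tP=t$, taking $Z=tX$ shows that a.e.\ statements about independent factors can be composed.

The first lemma collects classical facts about recurrence (cf.\ \cite{Foguel}). We write $I_F$ for the kernel $\ind_F(z)\delta_z$.

\begin{lemma}\label{L_rec}
Let $K$ be a Markov kernel, $(\xi_n)_{n\ge0}$ the corresponding chain, and $\nu$ a $\sigma$-finite measure with $\nu K\le\nu$.
\begin{itemize}
\item[\emph{(i)}] Suppose the space is covered by countably many sets $F$ such that $\nu(F)<\infty$ and the chain a.s.\ returns to $F$ from $\nu$-almost every point of $F$. Then $\nu K=\nu$ and $(K,\nu)$ is recurrent.
\item[\emph{(ii)}] If $(K,\nu)$ is recurrent and $\varphi$ is bounded with $\varphi\le K\varphi$, then $\varphi(\xi_1)=\varphi(\xi_0)$ a.s., for $\nu$-almost every starting point.
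\end{itemize}
\end{lemma}

\begin{proof}
(i) Iterating $\nu\ge\nu I_F+\nu KI_{F^c}$ gives $\nu\ge\nu I_F\sum_{n\ge0}(KI_{F^c})^n$. Hence
\[
\nu I_F\ge\nu KI_F\ge\nu I_FK_F,\qquad K_F:=\sum_{n\ge0}(KI_{F^c})^nKI_F .
\]
Here $K_F$ is the kernel of first return to $F$. The two outer measures have the same finite mass, so all three coincide. Thus $\nu K=\nu$ on $F$, and $\nu|_F$ is a finite invariant measure for $K_F$. Poincar\'e's theorem for the stationary $K_F$-chain gives the recurrence property for subsets of $F$. Every set is a countable union of such subsets.

(ii) The bounded submartingale $\varphi(\xi_n)$ converges a.s. Applying recurrence to the sets $\{a<\varphi<b\}$ with rational $a,b$, we see that the limit is $\varphi(\xi_0)$, for $\nu$-almost every starting point. By the Markov property and $\nu K\le\nu$, the limit also equals $\varphi(\xi_1)$.
\end{proof}

The \emph{two-point motion} is the Markov chain on $E^2$ with kernel
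\[
Q((x,y),\cdot):=\ex\bigl[X(x,\cdot)\otimes X(y,\cdot)\bigr].
\]
Each of its coordinates is a $P$-chain, and $Q^n$ is given by the same formula with $X(n,1)$ in place of $X$. By \eqref{e_gmom}, condition $\ca$ implies
\begin{equation}\label{e_inv}
tP=t,\qquad mQ=m.
\end{equation}
Lemmas~\ref{L_lam} and~\ref{L_conv} and Proposition~\ref{P_Str} assume \eqref{e_inv} rather than $\ca$.

Set $\lambda_n:=t_\Delta Q^n$. Under \eqref{e_inv}, this is a symmetric measure with marginals $t$, it satisfies $\lambda_n\le m$, and
\begin{equation}\label{e_MM}
\ex(M_n\otimes M_n)=(t\otimes t)Q^n=m-\lambda_n
\end{equation}
on sets of finite $m$-measure. In particular, for $A\in\Fin$,
\begin{equation}\label{e_var}
\begin{split}
\Var M_n(A)&=t(A)-\lambda_n(A\times A)\\
&=\ex\int X(n,1)(x,A)\bigl(1-X(n,1)(x,A)\bigr)\,t(dx).
\end{split}
\end{equation}
Also, $tP=t$ makes $M_nf$ a martingale for each integrable $f$, with respect to the $\sigma$-fields $\mathcal F_n$ generated by $X(1),\ldots,X(n)$.

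\begin{lemma}\label{L_lam}
Assume \eqref{e_inv}. There is a symmetric measure $\lambda=h\,m$, with $0\le h\le1$, such that $\lambda_n\varphi\to\lambda\varphi$ for all $\varphi\in L^1(m)$. Moreover, $\lambda Q=\lambda$ and $\lambda(\cdot\times E)\le t$.
\end{lemma}

\begin{proof}
For non-negative $f\in L^1(t)\cap L^2(t)$, the second moments $\ex(M_nf)^2$ are non-decreasing. By \eqref{e_MM}, $\lambda_n(f\otimes f)$ therefore converges. By polarisation, so does $\lambda_n(A\times A')$ for $A,A'\in\Fin$. The indicators of these rectangles span a dense subspace of $L^1(m)$, and $0\le d\lambda_n/dm\le1$. So the densities converge weak$^*$ in $L^\infty(m)$ to some $h$ with values in $[0,1]$.

Since $Q$ maps $L^1(m)$ into itself, $\lambda Q\varphi=\lim\lambda_{n+1}\varphi=\lambda\varphi$. Symmetry and the bound $\lambda(A\times A')\le t(A)$ are inherited from $\lambda_n$, and we may let $A'$ increase to $E$.
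\end{proof}

Next, define
\[
\rho_n(x,y):=\ex\norm{X(n,1)(x,\cdot)-X(n,1)(y,\cdot)}.
\]
Markov kernels contract total variation, so splitting off the rightmost factor gives $\rho_{n+1}\le\rho_n$. Splitting off the leftmost factor and using convexity of the norm gives $\rho_{n+1}\le Q\rho_n$. Hence $\rho:=\lim\rho_n$ is a bounded measurable pseudometric on $E$, and $\rho\le Q\rho$ everywhere.

\begin{proposition}\label{P_Str}
Assume \eqref{e_inv} and $\rec$. There is a partition of $E$ with properties \emph{(i)--(iii)} of Theorem~\ref{T_Str}. Every block and every subset of $E_0$ is rigid, $\rho$ vanishes on $B\times B$ for every block $B$, and
\begin{equation}\label{e_lam}
\lambda=t_\Delta|_{E_0\times E_0}+\sum_{B\in\Bl}\frac{m|_{B\times B}}{1+t(B)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $(\xi_n)$ be the two-point motion. Call a function $\varphi$ on $E^2$ \emph{conserved} if $\varphi(\xi_1)=\varphi(\xi_0)$ a.s., for $m$-almost every starting point. Since $mQ=m$, a bounded conserved function satisfies $Q^n\varphi=\varphi$ $m$-a.e.\ for all $n$. Note that a statement valid $m$-a.e.\ holds both for $t\otimes t$-almost all $(x,y)$ and at $(x,x)$ for a.e.\ $x$.

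\medskip\noindent\emph{Step 1: $h$ and $h\rho$ are conserved.}
For $c\in(0,1]$, let $\nu_c:=(h\wedge c)m$. Then $\nu_cQ\le\lambda Q=\lambda$ and $\nu_cQ\le cmQ=cm$, so $\nu_cQ\le\nu_c$. The first marginal of $\nu_c$ is at most $t$. By $\rec$, the sets $A\times E$ with $A\in\Fin$ therefore satisfy the assumption of Lemma~\ref{L_rec}(i). Thus $\nu_cQ=\nu_c$, and taking $c=1$ shows that $(Q,\lambda)$ is recurrent.

It follows that $(h-c)^+m=\lambda-\nu_c$ and $(c-h)^+m=cm-\nu_c$ are invariant. So the chain cannot leave $\{h>c\}$ or $\{h<c\}$, except from an $m$-null set of points. Letting $c$ run through the rationals in $(0,1)$, we find that $h$ is conserved.

By Lemma~\ref{L_rec}(ii), $\rho(\xi_1)=\rho(\xi_0)$ for $m$-almost every starting point in $\{h>0\}$. From almost every point of $\{h=0\}$, the chain stays in that set. Hence $h\rho$ is conserved as well.

\medskip\noindent\emph{Step 2: the form of $h$.}
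As $\rho$ vanishes on the diagonal, $\lambda_n(h\rho)=t_\Delta Q^n(h\rho)=t_\Delta(h\rho)=0$. Lemma~\ref{L_lam}, applied to $h\rho\ind_{A\times A}$ with $A\in\Fin$, gives $\lambda(h\rho)=0$. Thus $h=0$ $m$-a.e.\ on $\{\rho>0\}$. On the other hand, $0\le h\le1$ implies that, for $m$-almost all $(x,y)$ and all $n$,
\[
|h(x,y)-h(x,x)|=|Q^nh(x,y)-Q^nh(x,x)|\le\rho_n(x,y).
\]
The sets $[x]:=\{y:\rho(x,y)=0\}$ are the classes of an equivalence relation. With $k(x):=h(x,x)$, we have shown that
\begin{equation}\label{e_h}
h(x,y)=k(x)\ind_{[x]}(y)\qquad m\text{-a.e.}
\end{equation}
By the symmetry of $h$, the function $k$ is a.e.\ constant on each class of positive measure. There are countably many such classes, since $t$ is $\sigma$-finite. The bound $\lambda(\cdot\times E)\le t$ now reads $k(x)(1+t([x]))\le1$ a.e., with the convention $0\cdot\infty=0$.

Let $\Bl$ consist of the classes $B$ of positive measure on which the constant value $k_B$ of $k$ is positive. By the last bound, they have finite measure. Put
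\[
E_0:=\{x:k(x)>0,\ t([x])=0\},
\]
and let $E_\infty$ be what remains after removing $E_0$ and the blocks. The set $E_0$ is measurable by Fubini's theorem, and contains no atom of $t$.

Call the blocks and the singletons in $E_0$ \emph{cells}, and let $H$ be the union of the sets $C\times C$ over all cells $C$. By \eqref{e_h}, $H$ and $\{h>0\}$ differ by an $m$-null set. As $h$ is conserved, we get, for $m$-almost all $(x,y)$,
\begin{equation}\label{e_cells}
\sum_CX(x,C)X(y,C)=\bigl(X(x,\cdot)\otimes X(y,\cdot)\bigr)(H)=\ind_H(x,y)\quad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 3: the action of $X$ on the cells.}
Taking $y=x$ in \eqref{e_cells}, we see that for a.e.\ $x\notin E_\infty$ the row $X(x,\cdot)$ is carried by a single cell $C(x)$. Using \eqref{e_cells} again, a.s.\ for $t\otimes t$-almost all pairs of points outside $E_\infty$,
\begin{equation}\label{e_same}
C(x)=C(y)\iff x\text{ and }y\text{ lie in the same cell.}
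\end{equation}
Almost all pairs in $E_0\times E_0$ lie in different cells. So \eqref{e_same} forces $t\{x\in E_0:C(x)=B\}=0$ for each block $B$.

Say that $F$ is \emph{closed} if $P(x,F)=1$ for a.e.\ $x\in F$. We have just seen that $E\setminus E_\infty$ and $E_0$ are closed. The complement of a closed set $F$ is closed. Indeed, from almost every starting point a chain that enters $F$ stays there, whereas by $\rec$ a chain started in $F^c$ visits $F^c$ infinitely often. Hence $E_\infty$ and the union of the blocks are also closed. By \eqref{e_same}, $C(\cdot)$ is then a.e.\ equal to one block $\sigma B$ on each block $B$, and the random mapping $\sigma:\Bl\to\Bl$ is injective.

It follows that $X\ind_B=\ind_{\sigma^{-1}B}$ a.e., where $\sigma^{-1}B$ is read as the empty set if $B$ is not in the range of $\sigma$. Likewise, for $A\subset E_0$, the function $X\ind_A$ is a.e.\ the indicator of a random subset of $E_0$. By induction on the number of factors, blocks and subsets of $E_0$ are rigid. For any such set $A$ of finite measure, \eqref{e_var} gives
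\begin{equation}\label{e_rigid}
M_n(A)=t(A)\ \text{ a.s.\ for all }n,\qquad\lambda(A\times A)=t(A).
\end{equation}
With $n=1$ and $A=B$, the first identity says that $t(\sigma^{-1}B)=t(B)>0$. So $\sigma$ is onto and preserves mass. Applied to a countable measure-determining family of subsets of $E_0$, it gives $t|_{E_0}X=t|_{E_0}$ a.s.

By \eqref{e_h}, the second identity in \eqref{e_rigid} gives $k_B\,t(B)(1+t(B))=t(B)$ for blocks, and $k=1$ a.e.\ on $E_0$. This proves \eqref{e_lam}. Finally, if $t$ is finite, then $\lambda(E^2)=\lim\lambda_n(E^2)=t(E)$, while \eqref{e_lam} gives $\lambda(E^2)=t(E\setminus E_\infty)$. Hence $t(E_\infty)=0$.
\end{proof}

The next lemma turns knowledge of $\lambda$ into convergence in total variation.

\begin{lemma}\label{L_conv}
Assume \eqref{e_inv}. Let $U$ be a random measure, independent of the kernels, with
\[
UX\ed U,\qquad\ex U=t,\qquad\ex(U\otimes U)=m-\lambda .
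\]
Suppose $U$ is a.s.\ purely atomic on a set $F$. Then there is a random measure $\widehat U\ed U|_F$ such that $\norm{M_n-\widehat U}_A\to0$ a.s.\ for every $A\in\Fin$ contained in $F$.
\end{lemma}

\begin{proof}
Fix such an $A$, and let $\Delta_A:=\{(y,y):y\in A\}$. The measure $U_n:=UX(n,1)$ has the law of $U$, and $\ex(U_n\mid\mathcal F_n)=M_n$. By \eqref{e_MM} and Lemma~\ref{L_lam},
\begin{align*}
s_n:=\ex\sum_{y\in A}\bigl(U_n\{y\}-M_n\{y\}\bigr)^2
&=\ex(U_n\otimes U_n)(\Delta_A)-\ex(M_n\otimes M_n)(\Delta_A)\\
&=\lambda_n(\Delta_A)-\lambda(\Delta_A)\to0.
\end{align*}
The measure $(U_n-M_n)^+$ is purely atomic on $A$. For $u,v\ge0$ and $\varepsilon>0$, one has $(u-v)^+\le(u\wedge\varepsilon)+(u-v)^2/\varepsilon$. Since $\ex U_n(A)=\ex M_n(A)$, we obtain
\[
\eta_n:=\ex\norm{U_n-M_n}_A=2\,\ex(U_n-M_n)^+(A)\le2\,\ex\sum_{y\in A}\bigl(U\{y\}\wedge\varepsilon\bigr)+\frac{2s_n}{\varepsilon}.
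\]
Let $n\to\infty$ and then $\varepsilon\to0$. The sum is dominated by $U(A)$, so $\eta_n\to0$.

For $j>n$, the measure $UX(j,n+1)$ has the law of $U$ and is independent of $\mathcal F_n$. Therefore $(U_j,M_n)\ed(U_n,M_n)$. Conditioning on $\mathcal F_j$ and using Jensen's inequality,
\[
\ex\norm{M_j-M_n}_A\le\ex\norm{U_j-M_n}_A=\eta_n .
\]
The sequence $\norm{M_j-M_n}_A$, $j\ge n$, is a submartingale, being an integrable countable supremum of submartingales. By Doob's inequality,
\[
\pr\Bigl(\sup_{j\ge n}\norm{M_j-M_n}_A>\varepsilon\Bigr)\le\eta_n/\varepsilon .
\]
Thus $M_n|_A$ is a.s.\ Cauchy in total variation. Its limit $\widehat U_A$ satisfies $\ex\norm{\widehat U_A-U_n}_A\le2\eta_n$ by Fatou's lemma, so $\widehat U_A\ed U|_A$. The limits for two sets agree a.s.\ on their intersection, and we obtain $\widehat U$ by letting $A$ increase to $F$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_Str}]
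Parts (i)--(iii) are contained in Proposition~\ref{P_Str}. For (iv), take $V\sim G_t$ independent of the kernels, and put $U:=\Phi(V)$.

Almost surely, $V$ does not charge the exceptional sets in (i)--(iii). Therefore $(VX)|_{E_\infty}=V|_{E_\infty}X$, and for every block
\[
(VX)|_{\sigma B}=V|_BX,\qquad(VX)(\sigma B)=V(B),\qquad t(\sigma B)=t(B).
\]
Together with $t|_{E_0}X=t|_{E_0}$, this shows that $\Phi(V)X=\Phi(VX)$. Hence $UX\ed U$ by $\ca$.

The terms in \eqref{e_limit} are independent, and $\ex U=t$. By \eqref{e_gmom} and \eqref{e_dmom}, the measure $\ex(U\otimes U)$ equals $m-t_\Delta$ on $E_0\times E_0$, equals $t(B)(1+t(B))^{-1}m$ on $B\times B$, and equals $m$ elsewhere. By \eqref{e_lam}, it is $m-\lambda$. Lemma~\ref{L_conv} with $F=E\setminus E_0$ gives the required convergence outside $E_0$. On $E_0$, \eqref{e_rigid} gives $M_n|_{E_0}=t|_{E_0}$ a.s.\ for every $n$.
\end{proof}

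It remains to pass from $M_n$ to individual rows. Each new factor in \eqref{e_prod} is attached on the left, so the distance between two rows need not decrease with $n$, and convergence in probability does not immediately give a.s.\ convergence. We use a version of Kac's return time argument \cite{Kac}.

\begin{lemma}\label{L_rows}
Let $\pi$ be a probability measure such that $\pi P=\pi$ and $\rho=0$ $\pi\otimes\pi$-a.e. If $\norm{\pi X(n,1)-W}\to0$ a.s.\ for a random probability measure $W$, then $\norm{X(n,1)(x,\cdot)-W}\to0$ a.s., for $\pi$-almost every $x$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and $N\ge1$. For a Markov kernel $L$, let
\[
G(L):=\{y:\norm{L(y,\cdot)-\pi L}\le\varepsilon\},\qquad L^+:=I_{G(L)}L,\qquad L^-:=L-L^+ .
\]
Set $S:=\ex[X(N,1)^+]$ and $T:=\ex[X(N,1)^-]$, so that $S+T=P^N$. By convexity and Markov's inequality,
\begin{equation}\label{e_good}
\pi S(E)\ge1-\varepsilon^{-1}(\pi\otimes\pi)\rho_N\to1\quad\text{as }N\to\infty.
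\end{equation}
Iterating $\pi=\pi S+\pi T$ gives $\pi\ge\pi S\sum_{j\ge0}T^j$. Hence $u(x):=\sum_{j\ge0}T^j(x,E)$ is $\pi S$-integrable. As $\pi\ge\pi S$, it follows that
\begin{equation}\label{e_Kac}
\pi\{u<\infty\}\ge\pi S(E).
\end{equation}

Fix $x$ with $u(x)<\infty$. For $n\ge2N$, let $q:=\lfloor n/(2N)\rfloor$, and group the leftmost $qN$ factors of $X(n,1)$ into the independent kernels
\[
L_i:=X(n-(i-1)N,\,n-iN+1),\qquad1\le i\le q.
\]
Then
\begin{equation}\label{e_split}
X(n,1)=\sum_{i=1}^qL_1^-\cdots L_{i-1}^-L_i^+X(n-iN,1)+L_1^-\cdots L_q^-X(n-qN,1).
\end{equation}
For $y\in G(L_i)$, the row of $L_iX(n-iN,1)$ at $y$ is within $\varepsilon$ of $\pi L_iX(n-iN,1)=\pi X(n-(i-1)N,1)$. Here $n-(i-1)N\ge n/2$. By \eqref{e_split}, $X(n,1)(x,\cdot)$ is a mixture of such rows, plus a remainder of mass $r_n:=L_1^-\cdots L_q^-(x,E)$. Therefore
\[
\norm{X(n,1)(x,\cdot)-W}\le\varepsilon+\sup_{j\ge n/2}\norm{\pi X(j,1)-W}+2r_n .
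\]
By independence, $\ex r_n=T^q(x,E)$. So $\sum_n\ex r_n\le2Nu(x)<\infty$, and $r_n\to0$ a.s. We conclude that
\[
\limsup_{n\to\infty}\norm{X(n,1)(x,\cdot)-W}\le\varepsilon\quad\text{a.s.}
\]
The set of $x$ with this last property does not depend on $N$. By \eqref{e_good} and \eqref{e_Kac}, it has $\pi$-measure one. Now let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_Dir}]
Take $Y$ independent of the kernels. Since $V(E)$ is independent of $V/V(E)$ and $X$ preserves total mass, $\ca$ is equivalent to $YX\ed Y$ (for matrices, see \cite[Theorem 3]{McKinlay}). From here on we use only this form of $\ca$, the moments \eqref{e_dmom}, and the fact that $Y$ is purely atomic. This will also justify Remark~\ref{R_PY}.

(i) Clearly (a) implies (b).

Assume (b), and fix one of the points $x$ in it. For bounded $f\ge0$, put $\psi_n(f):=\ex e^{-X(n,1)f(x)}$, so that $\psi_n(f)\to\ex e^{-Yf}$. Conditioning on $X(1)$ gives $\psi_{n+1}(f)=\ex\psi_n(Xf)$. By dominated convergence, $\ex e^{-Yf}=\ex e^{-YXf}$, that is, $YX\ed Y$. Next let $A$ be rigid. We may choose $x$ in (b) so that $X(n,1)(x,A)\in\{0,1\}$ a.s.\ for all $n$. Then $Y(A)\in\{0,1\}$ a.s., so $\ex Y(A)Y(A^c)=0$, and \eqref{e_dmom} gives $t(A)t(A^c)=0$. This proves (c).

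If $X$ is a random map, every set is rigid. Some set satisfies $0<t(A)<t(E)$, because $E$ is standard Borel and $t$ is not concentrated at a point. If $X$ permutes a finite partition, the cells of that partition are rigid. So (c) implies (d).

Assume (d). Taking moments in $YX\ed Y$ gives \eqref{e_inv}, and $\rec$ holds because $t$ is finite. Thus Proposition~\ref{P_Str} applies, with $t(E_\infty)=0$. The set $E_0$ cannot have full measure, since $X$ is not a random map. Nor can both $E_0$ and its complement have positive measure, since $X$ would then permute this partition. Hence $t(E_0)=0$, and there is at least one block $B$.

Only finitely many blocks have the same mass as $B$, and $\sigma$ permutes them. Add to them the complement of their union, as a further cell if it has positive measure and as part of $B$ otherwise. The cells of the resulting finite partition are permuted by $X$, so by (d) there is only one cell. Thus $t(E\setminus B)=0$. Proposition~\ref{P_Str} now gives $\lambda=m/(1+\theta)$ and $\rho=0$ $t\otimes t$-a.e.

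By \eqref{e_dmom}, $U:=\theta Y$ satisfies the assumptions of Lemma~\ref{L_conv} with $F=E$. So, for $\pi:=t/\theta$, the measures $\pi X(n,1)$ converge a.s.\ in total variation to some $W\ed Y$. Lemma~\ref{L_rows} yields (a).

(ii) The random set of $x$ at which the convergence in (a) fails is a.s.\ $t$-null, and hence a.s.\ $Z$-null. By dominated convergence,
\[
\norm{ZX(n,1)-W}\le\int\norm{X(n,1)(x,\cdot)-W}\,Z(dx)\to0\quad\text{a.s.}
\]
If $ZX\ed Z$, then every $ZX(n,1)$ has the law of $Z$, so $Z\ed W\ed Y$. The converse is $\ca$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_Gam}]
(i) The expectation in (c) is $\lambda_n(A\times A)$. So (c) says that $\ca$ holds and $\lambda=0$. In that case Lemma~\ref{L_conv} with $U=V$ and $F=E$ gives (a).

Under (a), $M_nf\to\widehat Vf$ a.s.\ for bounded $f$ vanishing outside a set in $\Fin$. These functions are dense in $L^1(t)$, and $\ex M_n=\ex\widehat V=t$. Hence $M_nf\to\widehat Vf$ in probability for all integrable $f$, which gives (b).

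Assume (b). If $f\ge0$ is integrable, then $Xf$ is a.s.\ integrable because $tP=t$. As in the previous proof, $\psi_n(f):=\ex e^{-M_nf}$ satisfies $\psi_{n+1}(f)=\ex\psi_n(Xf)$. In the limit, $\ex e^{-Vf}=\ex e^{-VXf}$, which is $\ca$. For $A\in\Fin$, Fatou's lemma and \eqref{e_var} give
\[
t(A)=\Var V(A)\le\liminf_{n\to\infty}\Var M_n(A)=t(A)-\lambda(A\times A).
\]
So $\lambda=0$, and (c) holds.

(ii) A rigid set $A\in\Fin$ has $\lambda_n(A\times A)=t(A)$ for all $n$, so (c) implies $\cc$. Conversely, assume $\ca$, $\cc$ and $\rec$. By Proposition~\ref{P_Str}, there are no blocks and $t(E_0)=0$. Then $\lambda=0$ by \eqref{e_lam}.

(iii) Take $Z$ independent of all the kernels. Conditioning on $\mathcal F_n$, we have, for $A\in\Fin$,
\[
\ex\bigl(ZX(n,1)(A)-M_n(A)\bigr)^2\le C\lambda_n(A\times A)\to0.
\]
Thus $ZX(n,1)(A)\to\widehat V(A)$ in probability. If $ZX\ed Z$, then $Z$ and $\widehat V$ have the same finite-dimensional distributions. The converse is $\ca$.
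\end{proof}

\section{Examples and Applications}\label{S_App}

\subsection{Infinite Dirichlet matrices}

We first carry the theorem of Chamayou and Letac over to countable state spaces.

\begin{example}
Let $E$ be countably infinite, and let $\alpha_{i,j}\ge0$ satisfy
\[
t_i:=\sum_j\alpha_{i,j}=\sum_j\alpha_{j,i}\in(0,\infty),\qquad i\in E.
\]
Let $X$ have independent rows, the $i$th being Dirichlet with parameter $(\alpha_{i,j})_{j\in E}$. Suppose that $P=(\alpha_{i,j}/t_i)$ is irreducible.

As in the finite case \cite{CL,McKinlay}, the variables $V_iX_{i,j}$ are independent and gamma with shapes $\alpha_{i,j}$. Summing over $i$ gives $\ca$. Almost surely, $X(n,1)$ has the same zero entries as $P^n$. The rigid sets are therefore exactly the unions of cyclic classes of $P$. There are finitely many such classes, and $tP=t$ shows that they have equal mass. Theorems~\ref{T_Dir} and~\ref{T_Gam} give the following.
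\begin{itemize}
\item If $\sum t_i<\infty$, then all rows of $X(n,1)$ converge a.s.\ in $\ell^1$ to a common limit with law $D_t$ iff $P$ is aperiodic.
\item If $\sum t_i=\infty$ and $P$ is recurrent, then, whatever the period, the coordinates of $tX(n,1)$ converge a.s.\ to independent gamma variables with shapes $t_i$.
\end{itemize}
\end{example}

\subsection{Local stick-breaking}

Sethuraman's identity \cite{Sethuraman} states that $(1-\beta)Y+\beta\delta_\zeta\ed Y$ when $Y\sim D_t$, $\beta\sim\mathrm{Beta}(1,\theta)$ and $\zeta\sim t/\theta$ are independent. Iterating it gives the chain of \cite{FT}. Our results allow the operation to be performed locally.

\begin{example}
Let $t$ have a positive continuous density on $E=\reals^d$. Let $S$ be a ball of radius one whose centre has a positive density. Given $S$, draw $\beta\sim\mathrm{Beta}(1,t(S))$ and $\zeta\sim t|_S/t(S)$ independently, and put
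\[
X(x,\cdot):=\bigl(1-\beta\ind_S(x)\bigr)\delta_x+\beta\ind_S(x)\delta_\zeta .
\]
Thus a fraction $\beta$ of the mass in $S$ is gathered at one point. Rows of $X(n,1)$ at points more than $4n$ apart are mutually singular, so no product satisfies a Doeblin condition.

Condition $\ca$ follows by applying Sethuraman's identity to $V|_S/V(S)$, conditionally on $S$.

For $\cc$, let $A$ be rigid. Then $t(S\cap A)\,t(S\setminus A)=0$ a.s. The centres for which the first factor is positive form an open set, and so do those for which the second is positive. These two sets cover $\reals^d$. Their intersection is open and Lebesgue null, hence empty. By connectedness one of them is empty, so $A$ or $A^c$ is null.

For $\rec$, write $P(x,\cdot)=(1-c(x))\delta_x+J(x,\cdot)$, where $J(x,A):=\ex[\beta\ind_S(x)\ind_A(\zeta)]$ and $c(x):=J(x,E)>0$. The measure $t(dx)J(x,dy)$ is symmetric, with total mass $\ex[t(S)/(1+t(S))]<1$. Hence the Markov kernel $J(x,\cdot)/c(x)$ has the finite invariant measure $c(x)t(dx)$, which is equivalent to $t$, and is recurrent. The $P$-chain is this chain with a.s.\ finite holding times, so $\rec$ holds.

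If $t$ is finite, then almost all rows of $X(n,1)$ converge a.s.\ in total variation to one Dirichlet process with parameter $t$. If $t$ is infinite, for instance the Lebesgue measure, then $tX(n,1)$ converges a.s., in total variation on bounded sets, to a gamma random measure with shape $t$.
\end{example}

\subsection{Random exchange models on lattices}

For exchange models on $\ints^d$, the mean kernel is often transient. Translation invariance can then take the place of $\rec$. Independent Dirichlet rows on $\ints$ were treated in \cite{MZ}. In the next theorem, no assumption is made on the range of the rows or on the dependence between them.

\begin{theorem}\label{T_lat}
Let $E=\ints^d$, and let $t$ be $a>0$ times the counting measure. Suppose $X$ satisfies $\ca$, and $(X_{i+z,j+z})_{i,j}\ed(X_{i,j})_{i,j}$ for all $z\in\ints^d$. Then the coordinates of $tX(n,1)$ converge a.s.\ to i.i.d.\ gamma variables with shape $a$ and scale $1$ iff $X$ is not a random map.
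\end{theorem}

\begin{proof}
If $X$ is a random map, then $M_n=t$ a.s.\ by \eqref{e_var}. For the other direction, note that the difference of the two coordinates of the two-point motion is a Markov chain on $\ints^d$. Denote its kernel by $K$. By \eqref{e_inv} and translation invariance, $\nu(z):=a+\ind_{\{z=0\}}$ is invariant for $K$, and $\lambda_n\{(y,y)\}=aK^n(0,0)$ for all $y$. The Cauchy--Schwarz inequality gives $\lambda_n(A\times A)\le a|A|^2K^n(0,0)$ for finite $A$. By Theorem~\ref{T_Gam}(i), it suffices to show that $K^n(0,0)\to0$ unless $X$ is a random map.

Suppose $K^n(0,0)\not\to0$. Then $0$ is positive recurrent. Let $\Lambda$ be its communicating class, which the chain cannot leave. The measure $\nu|_\Lambda$ is subinvariant for an irreducible positive recurrent chain, so it is a multiple of the stationary distribution. Hence $\Lambda$ is finite. The identity $\nu K(\Lambda)=\nu(\Lambda)$ now shows that $\Lambda$ cannot be entered from outside.

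Let $u,v\in\Lambda$. Start three particles at $0$, $u$ and $u+v$, and move them by the same kernels, independently given those kernels. The first two a.s.\ meet. At that time the third minus the second lies in $\Lambda$, and therefore so does the third minus the first. This last difference is a $K$-chain started at $u+v$, so $u+v\in\Lambda$. A non-empty finite subset of $\ints^d$ closed under addition is $\{0\}$. Thus $K(0,0)=1$, which means that $X$ is a random map.
\end{proof}

Without recurrence or translation invariance, $\ca$ and $\cc$ do not guarantee a gamma limit.

\begin{example}\label{E_trans}
Let $t$ be the counting measure on $\ints$, and let $J$ be a random integer with $p_j:=\pr(J=j)>0$ for all $j$. Let $X$ shift all mass one step to the right, and then split the total mass on $\{J,J+1\}$ between these two sites in an independent uniform proportion. Both operations preserve the law of an i.i.d.\ exponential sequence, so $\ca$ holds.

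A non-empty proper subset $A$ contains exactly one of $j$, $j+1$ for some $j$. On the event $J=j$ we have $0<X(j-1,A)<1$, so $\cc$ holds too.

Let $J(k)$ be the integer used by $X(k)$. The event that $J(k)\notin\{-k,1-k\}$ for all $k\ge1$ has probability $\prod_{k\ge1}(1-p_{-k}-p_{1-k})>0$. On this event $X(n,1)\ind_{\{0\}}=\ind_{\{-n\}}$, so $M_n\{0\}=1$ for every $n$. Hence $M_n\{0\}$ does not converge to a gamma variable.
\end{example}

\end{document}
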